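# Sparse Linear Ensemble Systems and the Dispersion Forced by Averaged Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsity pattern may allow the average of a linear ensemble to be steered although no system with that pattern is controllable. We show that the individual states are then forced to spread out. For ensembles that start at the origin and have a nonatomic parameter distribution, let $D$ be the infimum, over all realizations of the pattern, of the second moment needed to reach the worst unit average. For structurally averaged controllable single-input patterns with $n\ge2$ states, $D=1$ exactly when the pattern is structurally controllable, and the largest value of $D$ is $n-1$. If the second moment is replaced by the largest squared norm of an individual state, the largest value is $\frac\pi2n+O(1)$. We compute $D$ for the reduced graphs of Chen and Gharesifard, and for bidirectional patterns in which each input acts on one state. For bidirectional patterns with arbitrary inputs, we compute $\lceil D\rceil$ and prove that computing $D$ is NP-hard. When the averages of sufficiently many subpopulations are prescribed, we obtain an exact formula for every accessible pattern.

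## 1 Introduction

This paper concerns a quantitative limit of structural averaged controllability. A continuum of linear systems with a common sparsity pattern is driven by a common input, and the average of their states is steered to a target. We ask how close to the target the individual states can be kept when both the system matrices and the input may be chosen freely.

Averaged controllability was introduced by Zuazua [1]. Gharesifard and Chen [2] posed its structural version and showed that it is strictly weaker than Lin's structural controllability [3]. Chen and Gharesifard [4] proved that an accessible single-input pattern has the property if and only if its core has a spanning path. Neshaei Moghaddam, Chen and Gharesifard [5] settled the multi-input case.

These theorems place no constraint on the individual states. One might hope to improve them by finding realizations whose states can also be concentrated near the average. For a fixed ensemble, Lohéac and Zuazua [6] connect averaged and simultaneous control by penalizing the differences between states. On the structural side, Chen [7] showed that approximate control of the entire profile requires a cover of the state nodes by disjoint cycles. Yin, Li, Du, Sinopoli and Chen [8] determined how many switching modes compensate for the absence of such a cover in finite ensembles, in terms of a neighborhood ratio similar to the one in Theorem 3. To our knowledge, the spread that a sparsity pattern forces under averaged control has not been determined before.

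We show that the hoped-for improvement fails for every pattern that violates Lin's condition, and we measure the failure.

- Theorem 1 gives bounds for all structurally averaged controllable single-input patterns and identifies the worst case.
- Theorem 2 gives the exact value for the reduced graphs on which the proof in [4] rests.
- Theorem 3 treats bidirectional patterns, for which the exact value is easy to find when each input acts on one state and NP-hard to find in general.
- Theorem 4 gives the exact value for all accessible patterns when sufficiently many partial averages are prescribed.

Two classical tools enter the proofs: the counting of stems and cycles, as in Hosoe [9], and the scaling of a vector configuration to isotropic position, due to Barthe [10] and Forster [11].

Section 2 formulates the problem and states the results. Section 3 contains the proofs, and Section 4 concludes.

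**Notations.**

*Graphs.* Let $\mathcal G_{n,m}$ be the set of digraphs $G=(V,E)$ with state nodes $V_\alpha=\{\alpha_1,\dots,\alpha_n\}$ and input nodes $\beta_1,\dots,\beta_m$, where the input nodes have no in-neighbors. Self-loops count as cycles. A *stem* is a path starting at a $\beta$-node, possibly of length zero. We call $G$ *accessible* if every $\alpha$-node lies on a stem. For $S\subseteq V_\alpha$, the sets $N_\alpha(S)$ and $N_\beta(S)$ consist of the $\alpha$-nodes and the $\beta$-nodes, respectively, that have an edge into $S$.

Let $V^+$ be the set of nodes that lie on a cycle or can be reached from one. The subgraph induced by $V-V^+$ is the *core* [4]. We write $n^*$ for the number of its $\alpha$-nodes.

*Miscellanies.* Coordinates of $\mathbb R^n$ are identified with $\alpha$-nodes, and $e_i$ are the unit vectors. The restriction of a vector, a subspace, or the rows of a matrix to $S$ is denoted by $\cdot|_S$. The norm $\|\cdot\|$ is Euclidean. Projections are orthogonal unless called spectral. A property is *generic* if it holds outside a proper algebraic subset.

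## 2 Problem Formulation and Main Results

### 2.1 Problem formulation

Let $\Sigma$ be a second countable manifold, possibly with boundary, carrying a Borel probability measure $\mu$ without atoms. Fix $T>0$ and consider
$$
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad x(0,\sigma)=0, \tag{1}
$$
where $A:\Sigma\to\mathbb R^{n\times n}$ and $B=[b_1,\dots,b_m]:\Sigma\to\mathbb R^{n\times m}$ are bounded and continuous. A profile $\chi:\Sigma\to\mathbb R^n$ is **reachable** if $\chi=x(T,\cdot)$ for some integrable $u$. Put $\|\chi\|_2^2:=\int\|\chi\|^2\,d\mu$ and $\|\chi\|_\infty:=\sup_\sigma\|\chi(\sigma)\|$.

A pair $(A,B)$ is **compliant** with $G$ if $A_{ij}\equiv0$ whenever $\alpha_j\alpha_i\notin E$, and $B_{ik}\equiv0$ whenever $\beta_k\alpha_i\notin E$. It is averaged controllable if every $v\in\mathbb R^n$ is the average of a reachable profile. By linearity and the rank condition of [1], this agrees with the definition in [4].

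The pattern $G$ is **structurally averaged controllable** if some compliant pair is averaged controllable. Such a pattern is accessible. It is **structurally controllable** if some constant compliant pair is controllable.

**Definition 1.** The **dispersion** of a pair is
$$
D(A,B):=\sup_{\|v\|=1}\ \inf\Big\{\|\chi\|_2^2\ \Big|\ \chi\text{ reachable},\ \int_\Sigma\chi\,d\mu=v\Big\},
$$
with $\inf\varnothing=\infty$. The **peak dispersion** $D_\infty(A,B)$ is defined with $\|\chi\|_\infty^2$ in place of $\|\chi\|_2^2$. Their infima over the pairs compliant with $G$ are denoted by $D(G)$ and $D_\infty(G)$.

If $\chi$ has average $v$, then $\|\chi-v\|_2^2=\|\chi\|_2^2-\|v\|^2$. Thus $1\le D(G)\le D_\infty(G)$, and $D(G)-1$ is the variance that the pattern forces for the worst unit target. The results of [4, 5] say when $D(G)$ is finite. No bound is imposed on the input, so our lower bounds hold however much control energy is spent.

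We also consider prescribing several averages at once. Let $\mathcal P=\{\Sigma_1,\dots,\Sigma_q\}$ be a partition of $\Sigma$ into Borel cells of positive measure. Let $\mathcal H$ be the space of profiles that are constant on each cell, and let $\Pi$ be the projection of $L^2(\mu;\mathbb R^n)$ onto $\mathcal H$. Define $D_{\mathcal P}$ as in Definition 1, with targets $v\in\mathcal H$, $\|v\|_2=1$, and the constraint $\Pi\chi=v$. For $q=1$, we have $D_{\mathcal P}=D$.

### 2.2 Main results

The results involve two invariants of the pattern.

**Definition 2.** For $S\subseteq V_\alpha$, let $r(S)$ be the largest rank of $A^n|_S$ over constant compliant matrices $A$. The **density** of $U\subseteq V_\alpha$ is
$$
\rho(U):=\inf\{t\ge1\mid |S|\le t\,r(S)\text{ for all }S\subseteq U\}.
$$

A row of $A^n$ can be nonzero exactly when its node lies in $V^+$. Hence $\rho(U)\le\max\{1,|U|\}$ if $U\subseteq V^+$, and $\rho(U)=\infty$ otherwise.

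**Definition 3.** Let $c$ be the largest number of $\alpha$-nodes covered by disjoint cycles. Let $c_k$ be the largest number covered by a disjoint union of cycles and one stem from $\beta_k$. The **stem surplus** is $\delta:=\sum_{k=1}^m\delta_k$, where $\delta_k:=c_k-c$.

We begin with the setting of [4].

**Theorem 1.** *Let $G\in\mathcal G_{n,1}$, with $n\ge2$, be structurally averaged controllable.*

1. *If $G$ is structurally controllable, then $D(G)=1$. Otherwise, $D(G)\ge n/(n-1)$.*
2. *We have $D(G)\le\rho(V^+)$ and $D_\infty(G)\le\frac\pi2(\rho(V^+)+2)$. For every nonempty $S\subseteq V^+$,*
$$
D(G)\ge\frac{|S|-(\delta-n^*)}{r(S)}.
$$
*In particular, $D(G)=\rho(V^+)$ if $\delta=n^*$.*
3. *We have $D(G)\le n-1$ and $D_\infty(G)\le\frac\pi2(n+1)$. The star with edges $\beta_1\alpha_1$ and $\alpha_1\alpha_i$, $1\le i\le n$, has $D=n-1$ and $D_\infty\ge\frac\pi2(n-2)$.*

The spanning path of the core is a stem that meets no cycle, so $\delta\ge n^*$ here. Equality means that no other stem gives a larger cover. Item 1 holds, with the same proof, for any number of inputs.

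Next, consider the **reduced graphs** of [4]. Such a graph consists of a core that is a path from the single input node, disjoint cycles $G_p$ each entered by exactly one edge from the core, and out-trees attached to the cycles. Every structurally averaged controllable single-input pattern has a reduced spanning subgraph [4].

In a reduced graph, each $\alpha_i$ is the end of a unique stem, whose length is its *depth* $d_i$. Let $\ell_p$ be the length of $G_p$, and let $V_p^+$ consist of the nodes of $G_p$ and their successors. A **class** $Q$ is the set of all nodes of one $V_p^+$ whose depths have a given residue modulo $\ell_p$. Let
$$
J(Q):=\Big\{d_i\ \Big|\ \alpha_i\in Q,\ \ n^*<d_i<\max_{\alpha_j\in Q}d_j\Big\}.
$$

**Theorem 2.** *If $G\in\mathcal G_{n,1}$ is reduced and contains a cycle, then*
$$
D(G)=\max_{\mathcal Q}\left\lceil\frac{\sum_{Q\in\mathcal Q}|Q|-\big|\bigcup_{Q\in\mathcal Q}J(Q)\big|}{|\mathcal Q|}\right\rceil, \tag{2}
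$$
*where $\mathcal Q$ ranges over the nonempty sets of classes.*

For the reduced graph in Figure 3 of [4], formula (2) gives $D=2$, attained at the class $\{\alpha_2,\alpha_8\}$.

Call $G$ **bidirectional** if $\alpha_i\alpha_j\in E$ implies $\alpha_j\alpha_i\in E$. The weights need not be symmetric, and self-loops may be present or absent. Define
$$
\lambda(G):=\inf\{t\ge1\mid |S|\le|N_\beta(S)|+t\,|N_\alpha(S)|\text{ for all }S\subseteq V_\alpha\}.
$$
When finite, $\lambda(G)$ is a ratio of two integers in $\{1,\dots,n\}$. Each candidate can be tested by a maximum flow, so $\lambda(G)$ is computable in polynomial time.

**Theorem 3.** *Let $G\in\mathcal G_{n,m}$ be bidirectional and structurally averaged controllable.*

1. *We have $\lambda(G)\le D(G)\le\lceil\lambda(G)\rceil$.*
2. *If each $\beta$-node has one out-neighbor, then $D(G)=\lambda(G)$ and $D_\infty(G)\le\frac\pi2(D(G)+2)$.*
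3. *Without the hypothesis of item 2, and with $m$ part of the instance, deciding whether $D(G)=\lambda(G)$ is NP-hard.*

For example, take the complete bipartite graph with sides of sizes $a\le b$, and let one input act on one node of the first side. Then $D=b/a$. So every rational number at least $1$ is the dispersion of a single-input pattern.

Finally, with enough cells, the density is the exact answer for every accessible pattern.

**Theorem 4.** *Let $G\in\mathcal G_{n,m}$ be accessible. If $\mathcal P$ has $q>\delta$ cells, in particular if $q>mn$, then $D_{\mathcal P}(G)=\rho(V_\alpha)$.*

We will see that $r(V_\alpha)=c$. Thus $\rho(V_\alpha)=1$ exactly when disjoint cycles cover $V_\alpha$, which is the condition in [7].

## 3 Analyses and Proofs

*Sketch of proof.* Apart from finitely many directions shared by the whole ensemble, each individual state is confined to a subspace whose restriction to $S$ has dimension at most $r(S)$. A small dispersion forces the average of the projections onto these subspaces to have many large eigenvalues. Comparing with its trace gives the lower bounds (Subsection 3.1).

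For the upper bounds, we use the fact that diagonal changes of coordinates preserve the pattern. We build ensembles in which finitely many scaled copies of one subspace are controlled independently (Subsection 3.2). We then choose the scalings so that the copies serve all directions equally well (Subsections 3.3 and 3.4). Subsections 3.5 and 3.6 treat reduced graphs and NP-hardness.

### 3.1 Proof of the lower bounds

The projection onto the span of countably many continuous vector functions of $\sigma$ is Borel in $\sigma$. Indeed, for a finite matrix $C$ it is $\lim_{\varepsilon\downarrow0}C(C^\top C+\varepsilon I)^{-1}C^\top$, and the countable case is a further limit.

**Lemma 1.** *Suppose that $D_{\mathcal P}(A,B)\le d<\infty$. Let $S\subseteq V_\alpha$, and let $P(\sigma)$ be a Borel family of projections of $\mathbb R^S$. Suppose that, for all but at most $h$ index pairs $(j,k)$ with $j\ge0$,*
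$$
(A^jb_k)(\sigma)|_S\in\operatorname{Im}P(\sigma)\quad\text{for all }\sigma.
$$
*Then the matrices $M_l:=\mu(\Sigma_l)^{-1}\int_{\Sigma_l}P\,d\mu$, $1\le l\le q$, have altogether at most $h$ eigenvalues below $1/d$, counted with multiplicity. If also $\operatorname{rank}P\le s$ everywhere, then*
$$
|S|-h\le sd,\qquad\text{and}\qquad |S|\le sd\ \text{ if }q>h. \tag{3}
$$

*Proof.* Let $\mathcal L$ be the closed subspace of $L^2(\mu;\mathbb R^S)$ defined by $Px=x$. Let $\mathcal K$ be the sum of $\mathcal L$ and the span of the exceptional functions $(A^jb_k)|_S$. Then $\mathcal K$ is closed and $\dim\mathcal K/\mathcal L\le h$. A reachable profile is a uniformly convergent series
$$
\chi=\sum_{j\ge0}A^jB\int_0^T\frac{(T-t)^j}{j!}\,u(t)\,dt,
$$
so $\chi|_S\in\mathcal K$.

Let $v$ be an $\mathbb R^S$-valued function that is constant on each cell. Extending $v$ by zero and using it as a target, we see that $\{x\in\mathcal K\mid\Pi x=v\}$ is nonempty. Its element of least norm, $Xv$, depends linearly on $v$ and satisfies $\|Xv\|_2^2\le d\|v\|_2^2$.

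The condition $Xv\in\mathcal L$ defines a subspace of codimension at most $h$. On this subspace,
$$
\|v\|_2^2=\langle Xv,v\rangle=\langle Xv,Pv\rangle\le\sqrt d\,\|v\|_2\,\|Pv\|_2.
$$
Writing $v_l$ for the value of $v$ on $\Sigma_l$, we obtain
$$
\sum_l\mu(\Sigma_l)\,v_l^\top M_lv_l\ge\frac1d\sum_l\mu(\Sigma_l)\|v_l\|^2.
$$
The first claim follows from the Courant–Fischer theorem.

For (3), each $M_l$ is positive semidefinite with trace at most $s$. If $q>h$, then some $M_l$ has no eigenvalue below $1/d$. ∎

The stem surplus bounds the number of exceptional functions.

**Lemma 2.** *A generic constant compliant $A$ satisfies $\operatorname{rank}A^n=c$. For every constant compliant pair and every $S$, the vectors $(A^jb_k)|_S$ with $1\le k\le m$ and $j\ge\delta_k$ span a space of dimension at most $r(S)$.*

*Proof.* In the expansion of $\det(sI-A)$, a family of disjoint cycles covering $j$ nodes contributes $\pm s^{n-j}$ times the product of its weights. Distinct families give distinct monomials. Thus, generically, zero is a root of multiplicity exactly $n-c$. This proves the first claim.

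By Cramer's rule, the $i$th entry of $\operatorname{adj}(sI-A)b_k$ has a similar expansion over the disjoint unions of cycles and a stem from $\beta_k$ to $\alpha_i$. It is therefore divisible by $s^{n-c_k}$. So, generically, $(sI-A)^{-1}b_k$ has a pole of order at most $\delta_k$ at zero.

Write $b_k=b'+b''$, with $b'\in\ker A^n$ and $b''\in\operatorname{Im}A^n$. The principal part at zero is $\sum_jA^jb'/s^{j+1}$. Hence $A^jb'=0$, and so $A^jb_k\in\operatorname{Im}A^n$, for $j\ge\delta_k$. All minors of order $r(S)+1$ formed from the vectors in the statement thus vanish generically. Being polynomials, they vanish for every compliant pair. ∎

We now apply (3) with three choices of $P$.

*(a) The controllable subspace.* Take $S=V_\alpha$ and $h=0$, and let $P(\sigma)$ project onto the controllable subspace of $(A(\sigma),B(\sigma))$. If $G$ is not structurally controllable, we may take $s=n-1$, so $D(G)\ge n/(n-1)$. Otherwise, a constant controllable pair has dispersion $1$. This proves item 1 of Theorem 1.

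*(b) The span in Lemma 2.* Here $h=\delta$ and $s=r(S)$. If $q>\delta$, we get $D_{\mathcal P}(G)\ge\rho(V_\alpha)$, the lower bound in Theorem 4. For the lower bound in item 2 of Theorem 1, add the $n^*$ state nodes of the core to $S$. This does not change $r(S)$, so $|S|+n^*-\delta\le r(S)D(G)$.

*(c) The space $(\operatorname{Im}A(\sigma))|_S$.* Its dimension is at most $|N_\alpha(S)|$. The only exceptional functions are the $b_k|_S$ with $\beta_k\in N_\beta(S)$. Hence, for every pattern,
$$
D(G)\ge\lambda(G). \tag{4}
$$

For the star, (4) with $S=\{\alpha_2,\dots,\alpha_n\}$ gives $D\ge n-1$. To bound its peak dispersion, we may assume $n\ge3$. The projection in (c) has rank at most one, and there are no exceptional functions. If a reachable $\chi$ has a unit average $v\in\mathbb R^S$, then
$$
1=\int\langle\chi|_S,Pv\rangle\,d\mu\le\|\chi\|_\infty\int\|Pv\|\,d\mu.
$$
Take $v=g/\|g\|$, where $g$ is standard Gaussian in $\mathbb R^{n-1}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|g\|\le1$, so $(\mathbb E\|g\|)^2\ge n-2$. For each $\sigma$, therefore,
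$$
\mathbb E\|P(\sigma)v\|\le\frac{\mathbb E|g_1|}{\mathbb E\|g\|}\le\sqrt{\frac{2}{\pi(n-2)}}.
$$
For some unit $v$, the integral $\int\|Pv\|\,d\mu$ is at most this number. Thus $D_\infty\ge\frac\pi2(n-2)$.

### 3.2 Construction of the $(A,B)$ pair

Let $(A_a,B_a)$, $1\le a\le N$, be constant compliant pairs driven by a common input. Denote the controllable subspace of the joint system by $\mathcal R\subseteq(\mathbb R^n)^N$. Call a subspace $\mathcal X\subseteq(\mathbb R^n)^N$ **attainable** if, along some sequence of such $N$-tuples, $\operatorname{dist}(x,\mathcal R)\to0$ for every $x\in\mathcal X$. It suffices to check this on a spanning set, and the convergence is then uniform on bounded subsets.

Given a partition of $\Sigma$ into Borel sets $\Omega_1,\dots,\Omega_N$ of positive measure, identify $x=(x_1,\dots,x_N)$ with the profile equal to $x_a$ on $\Omega_a$. Since $\mu$ has no atoms, any cell can be split into any finite number of parts of equal measure.

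**Lemma 3.** *Let $\mathcal X$ be attainable. Suppose that each $v\in\mathcal H$ equals $\Pi x$ for some $x\in\mathcal X$ with $\|x\|_2^2\le d\|v\|_2^2$. Then $D_{\mathcal P}(G)\le d$. For $q=1$, the same statement holds with $\|x\|_\infty$ and $D_\infty(G)$.*

*Proof.* Choose compact sets $K_a\subseteq\Omega_a$ whose union has measure close to one. Choose continuous $\phi_a,\psi_a:\Sigma\to[0,1]$ such that $\phi_a=1$ on $K_a$, $\psi_a=1$ on the support of $\phi_a$, and the $\psi_a$ have disjoint supports. For a tuple far along the sequence, set
$$
A:=\sum_a\psi_aA_a,\qquad B:=\sum_a\phi_aB_a.
$$
This pair is bounded, continuous and compliant. For each $y\in\mathcal R$, the profile $\sum_a\phi_ay_a$ is reachable.

Apply this with $y$ the point of $\mathcal R$ nearest to $x$. Given $\eta\in(0,1)$, the choices above can be made so that every $v\in\mathcal H$ has a reachable $\chi$ with
$$
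\|\Pi\chi-v\|_2\le\eta\|v\|_2,\qquad\|\chi\|_*\le(\sqrt d+\eta)\|v\|_2,
$$
where $\|\cdot\|_*$ is the norm under consideration.

In particular, $\Pi$ maps the linear space of reachable profiles onto $\mathcal H$. Fix a linear right inverse. Apply the approximation $j$ times to the successive residuals, and remove the last residual with the right inverse. This reaches $v$ exactly, with norm at most
$$
\Big(\frac{\sqrt d+\eta}{1-\eta}+O(\eta^j)\Big)\|v\|_2.
$$
Let $j\to\infty$, and then $\eta\to0$. ∎

The next fact is classical (cf. [3, 9]). We include a short proof.

**Lemma 4.** *If $G$ is accessible, then a generic constant compliant pair has no uncontrollable nonzero eigenvalue.*

*Proof.* Work over $\mathbb C$, and consider $y^\top A=\theta y^\top$ and $y^\top B=0$, with $\theta\ne0$. Fix the support $S\neq\varnothing$ of $y$ and normalize one entry. Then $(\theta,y)$ ranges over a variety of dimension $|S|$.

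For fixed $(\theta,y)$, the equations belonging to different columns of $[A,B]$ involve disjoint sets of weights. Each of the $|S|$ equations for the columns in $S$ has a nonzero right-hand side, so it defines a hyperplane or the empty set. By accessibility, some node outside $S$ has an edge into $S$, and its column gives one more nontrivial equation.

The solutions $(\theta,y,A,B)$ therefore form a set of dimension at most $|E|-1$. Its image in the space of weights lies in a proper algebraic subset. There are finitely many choices of $S$. ∎

Call $W\subseteq V_\alpha$ a **lead set** if it is the set of $\alpha$-nodes of a family of disjoint stems, in each of which every node except possibly the last belongs to the core. The empty set is a lead set. So is any set of $\alpha$-nodes matched by edges to distinct inputs.

A compliant matrix is block triangular, with a nilpotent block on the core and with $\mathbb R^{V^+}$ invariant. The image of its $n$th power, which is the spectral subspace of its nonzero eigenvalues, thus depends only on its block on $V^+$. We can therefore fix a compliant matrix $A_0$, supported on that block, such that
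$$
R:=\operatorname{Im}A_0^n\quad\text{satisfies}\quad\dim R|_S=r(S)\ \text{ for all }S.
$$

**Lemma 5.** *Let $G$ be accessible, $W$ be a lead set, and $U:=V_\alpha-W$. For any invertible diagonal matrices $\Delta_1,\dots,\Delta_N$ on $\mathbb R^U$, the following subspace is attainable:*
$$
\mathcal X=\big\{(x_1,\dots,x_N)\ \big|\ x_1|_W=\dots=x_N|_W,\ \ x_a|_U\in\Delta_a(R|_U)\text{ for all }a\big\}.
$$

*Proof.* Extend $\Delta_a$ to a diagonal matrix $\Delta_{a,\varepsilon}$ with entries $\varepsilon>0$ on $W$. Choose $s_a>0$ so that the nonzero spectra of the matrices $s_aA_0$ are pairwise disjoint. Let $(A',B')$ have weight $1$ on the edges of the stems defining $W$, and weight $0$ elsewhere. Set
$$
A_a:=A'+s_a\Delta_{a,\varepsilon}A_0\Delta_{a,\varepsilon}^{-1},\qquad B_a:=B'.
$$

The columns of $A_0$ at core nodes vanish. So, if $\alpha_i$ is the $j$th state node on the stem from $\beta_k$, then $A_a^{j-1}b'_k=e_i$ for every $a$. Thus $(e_i,\dots,e_i)$ is a column of the joint Kalman matrix for each $\alpha_i\in W$. Moreover, the nonzero eigenvalues of $A_a$ are those of $s_aA_0$, and their spectral subspace is $\Delta_{a,\varepsilon}R$.

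Perturb each pair slightly within the pattern so that Lemma 4 applies. Let $R_a$ be the spectral subspace of the perturbed $A_a$ for the eigenvalues near the nonzero spectrum of $s_aA_0$. These eigenvalues are controllable for the $a$th pair and are not eigenvalues of the other pairs. By the Popov–Belevitch–Hautus test, they are controllable for the joint system. Hence
$$
0\oplus\dots\oplus R_a\oplus\dots\oplus0\subseteq\mathcal R.
$$

The Kalman columns and these spectral projections depend continuously on the perturbation. Finally, for $y\in R$, the vector $\Delta_{a,\varepsilon}y$ equals $\Delta_a(y|_U)$ on $U$ and tends to zero on $W$ as $\varepsilon\to0$. Letting $\varepsilon\to0$, with a sufficiently small perturbation for each $\varepsilon$, we approximate a spanning set of $\mathcal X$. ∎

### 3.3 On diagonal scalings of a subspace

Let $U\ne\varnothing$ have finite density, and fix $0<\kappa<1/\rho(U)$. The following lemma is a form of the scaling theorem of Barthe and Forster [10, 11].

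**Lemma 6.** *There are an invertible diagonal matrix $\Delta$ and vectors $f_i\in\mathbb R^{r(U)}$, $i\in U$, such that*
$$
\|f_i\|^2=\kappa,\qquad\sum_if_if_i^\top\preceq I,\qquad\Delta(R|_U)=\big\{(\langle f_i,z\rangle)_{i\in U}\ \big|\ z\in\mathbb R^{r(U)}\big\}.
$$

*Proof.* Let the columns of $Z$ be a basis of $R|_U$, and let $z_i^\top$ be its rows. The matroid of the rows has rank function $r$. By Edmonds' theorem [12], a nonnegative vector whose sum over each $S$ is at most $r(S)$ is a convex combination of indicator vectors of independent sets.

Apply this to the constant vector $1/\rho(U)$, and extend each independent set to a basis. We obtain a convex combination $y$ of indicator vectors of bases, with all $y_i>\kappa$.

For $t\in\mathbb R^U$, put $C(t):=\sum_ie^{t_i}z_iz_i^\top$. By the Cauchy–Binet formula,
$$
\Phi(t):=\log\det C(t)-\langle t,y\rangle=\log\sum_{S\text{ basis}}(\det Z|_S)^2\,e^{\sum_{i\in S}t_i-\langle t,y\rangle}.
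$$
For each $t$, at least one exponent is nonnegative. So the smooth function $\Phi$ is bounded below, and its gradient takes arbitrarily small values.

The vectors $f_i':=e^{t_i/2}C(t)^{-1/2}z_i$ satisfy $\sum_if_i'f_i'^\top=I$ and $\partial_i\Phi=\|f_i'\|^2-y_i$. Choose $t$ such that all $\|f_i'\|^2>\kappa$, and shorten each $f_i'$ to squared length $\kappa$. ∎

For $g\in\mathbb R^U$, let $P_g$ be the projection onto $\operatorname{diag}(g)\Delta(R|_U)$.

**Lemma 7.** *Let $w\in\mathbb R^U$ be a unit vector.*

1. *If $g$ is uniform on $\{\pm1\}^U$, then $\mathbb E\|P_gw\|^2\ge\kappa$.*
2. *If $g$ is standard Gaussian, then $\mathbb E\|P_gw\|\ge\big(\frac\pi2(\kappa^{-1}+2)\big)^{-1/2}$.*

*Proof.* Let $z:=\sum_ig_iw_if_i$. In both cases, $\mathbb E\|z\|^2=\kappa$. When $z\ne0$, put $t_i:=\langle f_i,z\rangle/\|z\|$ and $x:=(g_it_i)_i$. Then $\sum_it_i^2\le1$, $x\in\operatorname{Im}P_g$, and $\langle x,w\rangle=\|z\|$. Hence
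$$
\|P_gw\|\ge\|z\|/\|x\|. \tag{5}
$$
For signs, $\|x\|\le1$, which gives item 1.

Let $g$ be Gaussian, so that $z\ne0$ almost surely. The functions $\varphi_i:=\langle f_i,z\rangle^2/\|z\|$, extended by zero at $z=0$, are Lipschitz in $g$. They satisfy
$$
\|z\|\|x\|^2=\sum_ig_i^2\varphi_i,\qquad\sum_i\varphi_i\le\|z\|,\qquad\frac{\partial\varphi_i}{\partial g_i}=w_i(2\kappa t_i-t_i^3).
$$
Gaussian integration by parts gives $\mathbb E[g_i^2\varphi_i]=\mathbb E[\varphi_i+g_i\,\partial\varphi_i/\partial g_i]$. Since $\sum_ig_iw_it_i=\|z\|$, we obtain
$$
\mathbb E\big[\|z\|\|x\|^2\big]\le(1+2\kappa)\,\mathbb E\|z\|-\sum_i\mathbb E[g_iw_it_i^3].
$$

With the other coordinates of $g$ fixed, $t_i$ is the derivative at $s=g_iw_i$ of the convex function $s\mapsto\|sf_i+\sum_{j\ne i}g_jw_jf_j\|$. Thus $t_i^3$ is a nondecreasing function of the symmetric variable $g_iw_i$, and $\mathbb E[g_iw_it_i^3]\ge0$. Hölder's inequality and (5) now give
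$$
\mathbb E\|z\|\le\Big(\mathbb E\frac{\|z\|}{\|x\|}\Big)^{2/3}\Big(\mathbb E\big[\|z\|\|x\|^2\big]\Big)^{1/3}\le\big(\mathbb E\|P_gw\|\big)^{2/3}\big((1+2\kappa)\,\mathbb E\|z\|\big)^{1/3}.
$$
Therefore $\mathbb E\|P_gw\|\ge\mathbb E\|z\|/\sqrt{1+2\kappa}$.

Finally, $\|z\|^2$ has the law of $\kappa\sum_jp_j\xi_j^2$, where $p$ is a probability vector and the $\xi_j$ are standard Gaussian. Concavity of the square root yields
$$
\mathbb E\|z\|\ge\sqrt\kappa\sum_jp_j\,\mathbb E|\xi_j|=\sqrt{2\kappa/\pi}.
$$
This proves item 2. ∎

### 3.4 Proof of the upper bounds

**Proposition 5.** *Let $G$ be accessible, $W$ be a lead set, and $U:=V_\alpha-W$. Then*
$$
D(G)\le\rho(U),\qquad D_\infty(G)\le\frac\pi2\big(\rho(U)+2\big).
$$
*Moreover, $D_{\mathcal P}(G)\le\rho(V_\alpha)$ for every $\mathcal P$.*

*Proof.* If $U=\varnothing$, the first two bounds follow from Lemmas 3 and 5 with $N=1$. Otherwise, we may assume $\rho(U)<\infty$. Fix $0<\kappa<1/\rho(U)$.

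*Second moment.* Split $\Sigma$ into parts of equal measure, indexed by $g\in\{\pm1\}^U$. Apply Lemma 5 to the matrices $\operatorname{diag}(g)\Delta$. By Lemma 7, $M:=\mathbb EP_g\succeq\kappa I$. Given $v\in\mathbb R^n$, set
$$
x_g|_W:=v|_W,\qquad x_g|_U:=P_gM^{-1}(v|_U).
$$
This profile belongs to $\mathcal X$ and has average $v$. Its second moment is
$$
\big\|v|_W\big\|^2+(v|_U)^\top M^{-1}(v|_U)\le\|v\|^2/\kappa.
$$
Lemma 3 gives $D(G)\le1/\kappa$.

*Several cells.* If $W=\varnothing$, the components of an element of $\mathcal X$ can be chosen independently. We can then carry out the same construction in every cell, with a separate target for each. This gives $D_{\mathcal P}(G)\le1/\kappa$.

*Peak.* Let $\gamma>0$ be smaller than the bound in item 2 of Lemma 7. The functions $w\mapsto\|P_gw\|$ are $1$-Lipschitz. By the law of large numbers on a finite net of the sphere, there are $g^1,\dots,g^N$ without zero entries such that
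$$
\frac1N\sum_a\|P_{g^a}w\|\ge\gamma\quad\text{for all unit }w.
$$
The left side is the support function of the compact convex set
$$
\Big\{\frac1N\sum_ay_a\ \Big|\ y_a\in\operatorname{Im}P_{g^a},\ \|y_a\|\le1\Big\}.
$$
This set therefore contains the ball of radius $\gamma$. So $v|_U$ is the average of vectors $y_a\in\operatorname{Im}P_{g^a}$ of norm at most $\|v|_U\|/\gamma$. Complete each $y_a$ by $v|_W$, and split $\Sigma$ into $N$ parts of equal measure. As $\gamma<1$, Lemmas 3 and 5 give $D_\infty(G)\le\gamma^{-2}$.

Let $\gamma$, and then $\kappa$, increase to their bounds. ∎

Together with (b) in Subsection 3.1, this proves **Theorem 4**.

*Completion of the proof of Theorem 1.* By [4], the core has a spanning path, which must start at the input node. Its state nodes form a lead set with complement $V^+$. This gives the upper bounds in item 2.

For item 3, use the same lead set if $n^*\ge1$. If $n^*=0$, use a single out-neighbor of the input node. In both cases $U\subseteq V^+$ and $|U|\le n-1$, so $\rho(U)\le n-1$. The lower bounds for the star were proved in Subsection 3.1. ∎

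*Proof of items 1 and 2 of Theorem 3.* The generic rank of $A$ is the largest size of a set of edges between $\alpha$-nodes with distinct heads and distinct tails. Such a set forms disjoint cycles and paths. Since $G$ is bidirectional, a path with $j$ edges can be replaced by $\lceil j/2\rceil$ disjoint $2$-cycles, which cover at least $j$ nodes.

Thus, generically, $\operatorname{rank}A\le c=\operatorname{rank}A^n$, and so $\operatorname{Im}A^n=\operatorname{Im}A$. König's theorem then gives
$$
r(S)=\min_{S'\subseteq S}\big(|S-S'|+|N_\alpha(S')|\big).
$$
Consequently, for $t\ge1$,
$$
|S|\le t\,|N_\alpha(S)|\ \text{ for all }S\subseteq U\quad\Longrightarrow\quad\rho(U)\le t. \tag{6}
$$

By (4), $\lambda(G)\le D(G)<\infty$. Let $t:=\lceil\lambda(G)\rceil$. By Hall's theorem, each $\alpha$-node can be assigned to one of its in-neighbors so that each $\beta$-node receives at most one node and each $\alpha$-node at most $t$. The nodes assigned to inputs form a lead set, and its complement satisfies the hypothesis of (6). Proposition 5 proves item 1.

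If each input has one out-neighbor, these out-neighbors form a lead set. Every subset $S$ of its complement has $N_\beta(S)=\varnothing$, so (6) applies with $t=\lambda(G)$. This proves item 2. ∎

### 3.5 Reduced graphs

We now prove Theorem 2. For a constant compliant pair $(A,b)$, let $\omega_i$ be the product of the weights on the stem to $\alpha_i$, and let $\gamma_p$ be the product on $G_p$. As observed in [4], a walk from the input to $\alpha_i\in V_p^+$ consists of this stem and some number of turns around $G_p$. Hence
$$
\sum_{j\ge1}(A^{j-1}b)_i\,z^j=\begin{cases}\omega_iz^{d_i}&\text{if }\alpha_i\text{ is in the core},\\[2pt] \omega_iz^{d_i}/(1-\gamma_pz^{\ell_p})&\text{if }\alpha_i\in V_p^+.\end{cases} \tag{7}
$$
The depths in $V_p^+$ form an interval of integers. So the depths in each of its classes form an arithmetic progression with step $\ell_p$.

*Part 1: Lower bound.* Let $D(A,b)\le d<\infty$, and fix $\mathcal Q$. Let $S$ consist of the classes in $\mathcal Q$ and the state nodes of the core. Put
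$$
J:=\{1,\dots,n^*\}\cup\bigcup_{Q\in\mathcal Q}J(Q).
$$
Let $d_Q$ be the largest depth in $Q$, and let $P_Q(\sigma)$ project onto the span of $(A^{d_Q-1}b)(\sigma)|_Q$.

If $j\notin J$, then $A^{j-1}b$ vanishes on the core. By (7), its restriction to a class $Q\subseteq V_p^+$ in $\mathcal Q$ also vanishes, unless $j=d_Q+k\ell_p$ for some $k\ge0$. In that case the restriction equals $\gamma_p^k(A^{d_Q-1}b)|_Q$.

So Lemma 1 applies with $h=|J|$ and $P=0\oplus\bigoplus_QP_Q$. Each block $\int P_Q\,d\mu$ has trace at most one, and hence at most $\lfloor d\rfloor$ eigenvalues that are at least $1/d$. Therefore
$$
\sum_{Q\in\mathcal Q}|Q|-\Big|\bigcup_{Q\in\mathcal Q}J(Q)\Big|=|S|-|J|\le|\mathcal Q|\,\lfloor d\rfloor.
$$
This proves that $D(G)$ is at least the right side of (2).

*Part 2: Upper bound.* Let $N\ge1$ be the right side of (2). By Hall's theorem, there are pairwise disjoint sets $J'(Q)\subseteq J(Q)$ of sizes $\max\{0,|Q|-N\}$.

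For each class $Q\subseteq V_p^+$ and each $j\in J'(Q)$, link one node of $Q$ of depth $j$ to one of depth $j+\ell_p$. These links are only a bookkeeping device and need not be edges of $G$. They partition $Q$ into $|Q|-|J'(Q)|\le N$ chains. Give the chains of each class distinct labels in $\{1,\dots,N\}$, and give the core nodes label $1$. Let $I_a$ be the set of state nodes with label $a$.

Define $N$ constant pairs as follows. Every edge that lies on a stem has weight one. The one remaining edge of $G_p$ has weight $\gamma_{p,a}\neq0$ in the $a$th pair. Choose these weights so that the polynomials $1-\gamma_{p,a}z^{\ell_p}$ have pairwise disjoint sets of roots. For $\alpha_i\in I_a$, let $F_i$ be the function (7) of the $a$th pair.

We claim that $F_1,\dots,F_n$ are linearly independent. A link from $\alpha_i$ to $\alpha_{i'}$ gives $F_i-\gamma_{p,a}F_{i'}=z^{d_i}$. The span of the $F_i$ thus contains the following $n$ functions:

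- the distinct monomials $z^j$, for $1\le j\le n^*$ and for $j\in\bigcup_QJ'(Q)$;
- the function $F_i$ of the last node of each chain.

The functions of the second kind are independent modulo polynomials. Those with different $(p,a)$ have disjoint sets of poles. Those with the same $(p,a)$ come from different classes, so they are infinite series supported on different residues modulo $\ell_p$. This proves the claim.

By the claim, the rows $(a,i)$ of the joint Kalman matrix with $\alpha_i\in I_a$ are independent. So the vectors $x_a|_{I_a}$ can be prescribed simultaneously. Now change coordinates in the $a$th pair by the diagonal matrix equal to $1$ on $I_a$ and to $\varepsilon$ elsewhere. Letting $\varepsilon\to0$ shows that $\bigoplus_a\mathbb R^{I_a}$ is attainable.

Take $\mu(\Omega_a)=1/N$ and $x_a:=N\,v|_{I_a}$, extended by zero. This profile has average $v$ and second moment $N\|v\|^2$. Lemma 3 gives $D(G)\le N$. ∎

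### 3.6 Proof of NP-hardness

We prove item 3 of Theorem 3 by reduction from the Hamiltonian path problem [13]. Let $\Gamma$ be a connected simple graph with $\nu\ge3$ vertices and $m+1$ edges.

The pattern $G$ has one state node, called a *hub*, for each vertex of $\Gamma$. Its other state nodes form a set $L$. For each edge of $\Gamma$, one node of $L$ is joined in both directions to the two corresponding hubs. For each vertex, one node of $L$, its *pendant*, is joined in both directions to that hub only. There are $m$ inputs, each with an edge to every node of $L$. The pattern is accessible and $V^+=V_\alpha$, so $D(G)<\infty$ by Proposition 5.

We first show that $\lambda(G)=(\nu+1)/\nu$. The set $L$ gives this ratio, because $|L|-m=\nu+1$. Its subsets that are adjacent to every hub give no larger ratio. A nonempty $S\subseteq L$ that is not adjacent to every hub omits an edge of $\Gamma$, so $|S|-m\le|N_\alpha(S)|$. Finally, adding hubs to a subset of $L$ adds at least as many new neighbors, namely their pendants.

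Call $C\subseteq L$ a *spanning circuit* if $|C|=\nu+1$ and $|N_\alpha(S)|\ge|S|$ for all $S\subsetneq C$.

*Part 1: $D(G)=\lambda(G)$ if and only if a spanning circuit exists.* If $C$ is a spanning circuit, then $L-C$ has $m$ nodes and is a lead set. Its complement consists of $C$ and the hubs, and satisfies the hypothesis of (6) with $t=(\nu+1)/\nu$. Hence $D(G)=\lambda(G)$.

Conversely, suppose that $D(G)=(\nu+1)/\nu$. Consider the projections $P$ of $\mathbb R^L$ such that
$$
\operatorname{rank}P|_S\le|N_\alpha(S)|\quad\text{for all }S\subseteq L.
$$
They form a compact set, which contains the projection onto $(\operatorname{Im}A)|_L$ for every constant compliant $A$. For each $d>D(G)$, Lemma 1 with $h=m$ gives a matrix in the convex hull of this set with at least $\nu+1$ eigenvalues that are at least $1/d$.

The convex hull is compact. Letting $d\downarrow D(G)$, we obtain a finite convex combination $M=\sum_a\theta_aP_a$, with $\theta_a>0$, that has at least $\nu+1$ eigenvalues that are at least $\nu/(\nu+1)$. Since $\operatorname{tr}M\le\nu$, it follows that
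$$
M=\frac{\nu}{\nu+1}P_Y,
$$
where $P_Y$ is the projection onto a subspace $Y$ of dimension $\nu+1$. Each $P_a$ vanishes on $\ker M$, so $P_aP_Y=P_a$.

Choose $C\subseteq L$ such that the vectors $P_Ye_i$, $i\in C$, form a basis of $Y$. Let $S\subsetneq C$, and let $P_Z$ be the projection onto $Z:=P_Y\mathbb R^S$. Then $\dim Z=|S|$, while $P_aZ=P_a\mathbb R^S$ has dimension at most $|N_\alpha(S)|$. The trace of a product of two projections is at most its rank, so
$$
|N_\alpha(S)|\ge\sum_a\theta_a\operatorname{tr}(P_aP_Z)=\frac{\nu}{\nu+1}|S|>|S|-1.
$$
Thus $C$ is a spanning circuit.

*Part 2: A spanning circuit exists if and only if $\Gamma$ has a Hamiltonian path.* This step follows the standard description of the circuits of a bicircular matroid [14].

The edges of a Hamiltonian path, together with the pendants of its two ends, form a spanning circuit. Indeed, after one element is deleted, each remaining element can be matched to its adjacent hub on the side of the deleted one.

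Conversely, let $C$ be a spanning circuit containing $k$ pendants, and let $\Gamma'$ be the spanning subgraph of $\Gamma$ formed by its edges. Every hub is adjacent to at least two elements of $C$, since otherwise some $\nu$ elements would have at most $\nu-1$ neighbors. The graph $\Gamma'$ is connected, since otherwise some component would carry a proper subset of $C$ with more elements than neighbors.

So $\Gamma'$ is connected, has $\nu+1-k$ edges, and has at most $k$ vertices of degree one. In particular, $k\le2$.

- If $k=2$, then $\Gamma'$ is a path.
- If $k=1$, it is a cycle, possibly with one path attached.
- If $k=0$, it consists of three internally disjoint paths between two vertices, or of two cycles joined by a path of length zero or more.

Each of these graphs has a Hamiltonian path. ∎

## 4 Conclusions

The characterizations of structural averaged controllability in [4, 5] cannot be strengthened to give arbitrarily small variance, except for the patterns that already satisfy Lin's condition. For structurally averaged controllable single-input patterns with $n\ge2$ states, the worst forced variance is exactly $n-2$, and the worst peak dispersion is $\frac\pi2n+O(1)$.

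We have computed the dispersion for reduced graphs, for single-input patterns with $\delta=n^*$, and for bidirectional patterns whose inputs each act on one state. We have also computed its analogue for all accessible patterns when more than $\delta$ partial averages are prescribed.

For a single average and arbitrarily many inputs, Theorem 3 rules out a formula computable in polynomial time unless P = NP. For a single average and a general single-input pattern, we have only the bounds of Theorem 1, and the exact value remains open.
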